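\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, natbib}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The extremal monotone staffing rule]%
{A note on the extremal staffing rule for the monotonicity of the Erlang C formula}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
D'Auria proved that the Erlang C formula $C(s,a)$, with real $s$, decreases along the rule
$s=a+\beta\sqrt a$. We find all the rules $\sqrt s\,f(a/s)=\beta$ along which, for every
$\beta>0$, it decreases in $a/s$. The extremal one is $s\log(s/a)-s+a=\beta^2/2$. Adding one
third of a server to this rule reverses the monotonicity, and no smaller constant does so for
all $\beta$. We also answer D'Auria's question about $C(s,s-\beta\sqrt s)$: it is increasing
for $\beta\geq\beta_0\approx0.639$, and it rises and then falls for $0<\beta<\beta_0$.
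\end{abstract}
\maketitle

In an $M/M/s$ queue with offered load $a$ and traffic intensity $\rho=a/s<1$, the stationary
probability of delay is given by the Erlang C formula. We use its extension to real $s$,
see \cite{JvD},
\begin{equation}\label{C}
C(s,a)=\left(\int_0^\infty at\,(1+t)^{s-1}e^{-at}\,dt\right)^{-1},\qquad 0<a<s .
\end{equation}
For $\beta>0$, \cite{HW} showed that
\[
\lim_{a\to\infty}C(a+\beta\sqrt a,a)=C_*(\beta)
=\left(1+\beta\,\frac{\Phi(\beta)}{\phi(\beta)}\right)^{-1},
\]
where $\Phi$ and $\phi$ are the standard normal distribution function and density. This limit
is the basis of square-root staffing, see \cite{BMR}. One writes the target delay probability
as $C_*(\beta)$ and uses $a+\beta\sqrt a$ in place of the exact staffing level $S_\beta(a)$,
which is defined by
\[
C(S_\beta(a),a)=C_*(\beta).
\]

Settling a conjecture of \cite{JLZconj}, \cite{DA} proved that $C(a+\beta\sqrt a,a)$ is
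strictly decreasing in $a$, and hence that
\begin{equation}\label{DA}
C(s,a)>C_*\!\left(\frac{s-a}{\sqrt a}\right),\qquad 0<a<s .
\end{equation}
He also asked about the rule $a=s-\beta\sqrt s$, which has the same limit but for which his
plots showed a less simple behaviour. The outcome thus depends on how the spare capacity is
measured. We call \emph{index} any function $b(s,a)=\sqrt s\,f(\rho)$ with $f>0$ on $(0,1)$.
The \emph{rule} $b=\beta$ is the family of systems $s=\beta^2/f(\rho)^2$, $a=\rho s$,
parametrized by $\rho\in(0,1)$. The two rules above come from the indices $(s-a)/\sqrt a$ and
$(s-a)/\sqrt s$. A third index is
\begin{equation}\label{alpha}
\alpha(s,a)=\sqrt{2\,\bigl(s\log(s/a)-s+a\bigr)} .
\end{equation}

The index $\alpha$ is well known. \cite{JLZpois,JLZref} used it in two-sided bounds for the
Erlang formulas, and \cite{ZHM} showed that their upper bound for $C$ decreases along
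$s=a+\beta\sqrt a$. Those bounds contain correction terms, and for fixed $\beta$ and large $a$
they are numerically closer to $C$ than ours, but they do not describe the monotonicity of $C$
itself. Gaussian tail bounds in terms of square roots of relative entropies appear in
\cite{ZS} and in \cite{Har}, where a monotonicity in the shape parameter is also given for
gamma distributions.

This note determines how far D'Auria's theorem can be improved. We show that it remains true
with $\alpha$ in place of the larger index $(s-a)/\sqrt a$, and that the resulting rule misses
$S_\beta(a)$ by less than one third of a server, at every load and for every target
(Theorem~\ref{T1}). We then show that $\alpha$ is the best possible index, both for the bound
and for the monotonicity at all $\beta$ (Theorem~\ref{T2}). Finally a convexity property gives
the exact range of the error of square-root staffing (Theorem~\ref{T3}) and answers the
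question about $a=s-\beta\sqrt s$ (Theorem~\ref{T4}).

The proofs start from D'Auria's representation of $1/C$ as a moment, and from the Gaussian
change of variable used by \cite{Tem} and \cite{JLZpois}. Put $\psi(u)=e^u-1-u$ and let
$v:\mathbb R\to\mathbb R$ be the inverse of $u\mapsto\operatorname{sgn}(u)\sqrt{2\psi(u)}$. The
function $v$ is smooth and increasing, and
\begin{equation}\label{v}
\psi(v(\eta))=\frac{\eta^2}{2},\qquad v'(\eta)=\frac{\eta}{e^{v(\eta)}-1},\qquad
v(\eta)=\eta-\frac{\eta^2}{6}+O(\eta^3)\quad(\eta\to0).
\end{equation}
We write $m=s-a$ and $r=\sqrt a$. Setting $1+t=e^u$ in \eqref{C} and then integrating by parts,
\begin{equation}\label{int}
\frac1{C(s,a)}=\int_0^\infty e^{mu}\,a\psi'(u)\,e^{-a\psi(u)}\,du
=1+m\int_0^\infty e^{mu-a\psi(u)}\,du .
\end{equation}
Let $Z>0$ be a random variable with $\Pr\{Z>z\}=e^{-z^2/2}$. Since $v(Z/r)$ has tail
$e^{-a\psi(u)}$, the first equality reads
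\begin{equation}\label{mom}
1/C(s,a)=\E\bigl[e^{m\,v(Z/r)}\bigr].
\end{equation}
Hence $C(s,a)$ decreases continuously and strictly from $1$ to $0$ as $s$ runs over
$(a,\infty)$, and $S_\beta(a)$ is well defined.

We shall need the first correction to the Halfin-Whitt limit. It is due to \cite{JLZref}, and
we rederive it from \eqref{mom}. The integrals
$M_k=\int_0^\infty z^ke^{\beta z-z^2/2}\,dz$ satisfy
\[
M_1=1+\beta M_0=1/C_*(\beta),\qquad M_2=\beta M_1+M_0,\qquad M_3=\beta M_2+2M_1,
\]
and $\E[Z^ke^{\beta Z}]=M_{k+1}$. Suppose that $m=\beta r+\gamma+o(1)$ as $r\to\infty$. Then
$r\,(m\,v(Z/r)-\beta Z)\to\gamma Z-\beta Z^2/6$. Since $0\le\eta-v(\eta)\le
\mathrm{const}\cdot\eta^2$ for $\eta\geq0$, dominated convergence gives
\begin{equation}\label{corr}
r\left(\frac1{C(s,a)}-\frac1{C_*(\beta)}\right)\longrightarrow M_2\,(\gamma-\beta_\bullet),
\end{equation}
where
\begin{equation}\label{bullet}
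\beta_\bullet=\frac{\beta M_3}{6M_2}
=\frac{\beta^2}{6}+\frac{\beta^2}{3\,(\beta^2+1-C_*(\beta))} .
\end{equation}
As $C$ is monotone in $s$, it follows that
\begin{equation}\label{Sasym}
S_\beta(a)=a+\beta\sqrt a+\beta_\bullet+o(1),\qquad a\to\infty .
\end{equation}

\begin{theorem}\label{T1}
Fix $\beta>0$ and let $\sigma_\beta(a)$ be the solution $s>a$ of $\alpha(s,a)=\beta$. On $a>0$,
the function $C(\sigma_\beta(a),a)$ is strictly decreasing and the function
$C(\sigma_\beta(a)+\frac13,a)$ is strictly increasing. Both tend to $C_*(\beta)$ as
$a\to\infty$. In particular, $C(s,a)>C_*(\alpha(s,a))$ whenever $0<a<s$, and
\begin{equation}\label{third}
0<S_\beta(a)-\sigma_\beta(a)<\tfrac13\qquad\text{for all }a>0,\ \beta>0 .
\end{equation}
Neither of the constants $0$ and $\frac13$ in \eqref{third} can be improved.
\end{theorem}

\begin{proof}
We parametrize the curve $\alpha(s,a)=\beta$ by $\eps=1/\sqrt s$. Since
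$\alpha^2/2=s\,\psi(\log\rho)$, its equation is $\log\rho=v(-\eps\beta)$. As $\eps$ runs over
$(0,\infty)$, the intensity $\rho$ decreases from $1$ to $0$ and the load $a=\rho/\eps^2$
decreases from $\infty$ to $0$.

Define $G_\delta(\eta)=e^{\delta v(\eta)}v'(\eta)$, so that $G_\delta>0$ and $G_\delta(0)=1$.
On the curve we have
\[
m=\frac{1-\rho}{\eps^2}=\frac{\beta}{\eps\,G_0(-\eps\beta)},\qquad
mu-a\psi(u)=\frac{\beta^2}{2}-s\,\psi(u+\log\rho).
\]
For $\delta\geq0$ we apply \eqref{int} to $C(s+\delta,a)$ and substitute
$u=v(\eps z)-\log\rho$. The result is
\begin{equation}\label{gauss}
\frac1{C(s+\delta,a)}=1+\frac{\beta}{\phi(\beta)}\int_{-\beta}^\infty
R_\delta(\eps,z)\,\phi(z)\,dz,
\end{equation}
with
\[
R_\delta(\eps,z)=\Bigl(1+\frac\delta m\Bigr)\frac{G_\delta(\eps z)}{G_\delta(-\eps\beta)} .
\]
In terms of $K_\delta(\eta)=\eta\,G_\delta'(\eta)/G_\delta(\eta)$, the derivative along the
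curve is
\begin{equation}\label{der}
\eps\,\frac{\partial}{\partial\eps}\log R_\delta
=\frac{\delta}{m+\delta}\bigl(1+K_0(-\eps\beta)\bigr)+K_\delta(\eps z)-K_\delta(-\eps\beta).
\end{equation}

To study $K_\delta$ let $x=e^{v(\eta)}-1>-1$, which increases with $\eta$ and has the same
sign. By \eqref{v},
\begin{equation}\label{eta}
\eta^2=2\bigl(x-\log(1+x)\bigr)=\int_0^1\frac{2t\,x^2}{1+tx}\,dt .
\end{equation}
Differentiating $\log G_\delta=\delta v+\log(\eta/x)$, we get
\[
K_\delta(\eta)=1-\bigl(1+(1-\delta)x\bigr)\frac{\eta^2}{x^2}
=\int_0^1 2t\,(t-1+\delta)\,\frac{x}{1+tx}\,dt .
\]
When $\delta=\frac13$ the weight $2t(t-1+\delta)$ is the derivative of $-\frac23t^2(1-t)$,
which vanishes at both endpoints, and we may integrate by parts. Thus
\begin{align*}
K_0(\eta)&=-\int_0^1 2t(1-t)\,\frac{x}{1+tx}\,dt,\\
K_{1/3}(\eta)&=-\frac23\int_0^1t^2(1-t)\Bigl(\frac{x}{1+tx}\Bigr)^2dt .
\end{align*}
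Since $x/(1+tx)$ is strictly increasing in $x$, we obtain the following facts.
\begin{itemize}
\item[(a)] $K_0$ is strictly decreasing on $\mathbb R$, $K_0(0)=0$ and $K_0>-1$.
\item[(b)] $K_{1/3}(\eta)<0$ for $\eta\neq0$, and $K_{1/3}$ is increasing on $(-\infty,0]$.
\item[(c)] $-K_{1/3}(\eta)\le\min\{\frac13,\frac{1}{12}\eta^2\}$ for $\eta\geq0$.
\end{itemize}
The first bound in (c) uses $tx/(1+tx)\le1$. The second uses $t(1-t)/(1+tx)\le\frac14$ and
\eqref{eta}.

For $\delta\in\{0,\frac13\}$ these facts show that $G_\delta$ is decreasing and $K_\delta$ is
bounded on $[0,\infty)$. Hence $R_\delta$ and $\eps\,\partial R_\delta/\partial\eps$ are
bounded, uniformly in $z\geq-\beta$, as long as $\eps$ stays bounded. So we may differentiate
\eqref{gauss} under the integral sign. Moreover $R_\delta\to1$ as $\eps\to0$, which gives the
limit $C_*(\beta)$.

If $\delta=0$, then \eqref{der} is negative for all $z>-\beta$, by (a). So $1/C(s,a)$ is
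strictly decreasing in $\eps$, and $C(\sigma_\beta(a),a)$ is strictly decreasing in $a$.

Now let $\delta=\frac13$. By (a) and $m<s$, the first term of \eqref{der} exceeds $1/(3s+1)$.
By (b), the whole of \eqref{der} is then positive for $-\beta<z\le0$, and it exceeds
$1/(3s+1)+K_{1/3}(\eps z)$ for $z>0$. Let $W$ have density proportional to
$G_{1/3}(\eps z)\phi(z)$ on $z>0$. The derivative of \eqref{gauss} in $\eps$ is positive as
soon as
\begin{equation}\label{goal}
\E\bigl[-K_{1/3}(\eps W)\bigr]\le\frac1{3s+1}.
\end{equation}
The law of $W$ is the half-normal law reweighted by a decreasing function, so $\E[W^2]\le1$.
By (c), the left side of \eqref{goal} is at most $\min\{\frac13,\frac1{12s}\}$. The first of
these two bounds proves \eqref{goal} for $s\le\frac23$, and the second proves it for
$s\geq\frac23$. Therefore $C(\sigma_\beta(a)+\frac13,a)$ is strictly increasing in $a$.

It follows that $C(\sigma_\beta(a)+\frac13,a)<C_*(\beta)<C(\sigma_\beta(a),a)$, which gives
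the stated inequalities. To see that the constants are optimal, we expand \eqref{alpha} as
$\alpha^2=(m^2/a)\bigl(1-m/(3a)+O(m^2/a^2)\bigr)$. This yields
$\sigma_\beta(a)=a+\beta\sqrt a+\beta^2/6+o(1)$, and by \eqref{Sasym}
\[
\lim_{a\to\infty}\bigl(S_\beta(a)-\sigma_\beta(a)\bigr)
=\frac{\beta^2}{3\,(\beta^2+1-C_*(\beta))} .
\]
The right side tends to $\frac13$ as $\beta\to\infty$. It tends to $0$ as $\beta\to0$, because
$1-C_*(\beta)\sim\beta\sqrt{\pi/2}$.
\end{proof}

Every index can be written as $b=q(\rho)\,\alpha$ for a positive function $q$ on $(0,1)$. The
next result says which indices can replace $(s-a)/\sqrt a$ in D'Auria's theorem.

\begin{theorem}\label{T2}
Let $b=q(\rho)\,\alpha$ be an index.
\begin{itemize}
\item[(i)] The bound $C(s,a)\geq C_*(b(s,a))$ holds for all $0<a<s$ if and only if $q\geq1$.
\item[(ii)] The function $C$ is nonincreasing in $\rho$ along the rule $b=\beta$ for every
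$\beta>0$ if and only if $q$ is nonincreasing. In that case $C$ is strictly decreasing along
each of these rules.
\end{itemize}
In particular, for $b_\theta=(s-a)/\sqrt{a^{1-\theta}s^{\theta}}$ with $\theta\in\mathbb R$,
each of the two properties holds if and only if $\theta\le\frac13$.
\end{theorem}

\begin{proof}
We use $(\alpha,\rho)\in(0,\infty)\times(0,1)$ as coordinates and write
$C(s,a)=\widetilde C(\alpha,\rho)$. By Theorem~\ref{T1}, $\widetilde C$ is strictly decreasing
in $\rho$ and exceeds $C_*(\alpha)$. It is also decreasing in $\alpha$, which is the classical
economy of scale. Indeed, for fixed $\rho$, $r$ is proportional to $\alpha$ and the exponent
in \eqref{mom} equals $(1/\rho-1)\,r^2v(Z/r)$. This increases with $r$, since $v(0)=0$ and, by
(a), $v$ is concave. Along the rule $b=\beta$ the delay probability is
$\widetilde C(\beta/q(\rho),\rho)$. As $C_*$ is decreasing too, both conditions are sufficient.

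For the necessity, take $\delta=0$ and $\beta=\alpha$ in \eqref{gauss} and keep only the range
$z<0$, where $G_0(\eps z)\geq1$. Together with Theorem~\ref{T1} this gives
\[
\frac{\alpha}{\phi(\alpha)}\cdot\frac{\Phi(\alpha)-\frac12}{G_0(-\eps\alpha)}
<\frac1{\widetilde C(\alpha,\rho)}<\frac1{C_*(\alpha)} .
\]
Here $\eps\alpha=\sqrt{2\psi(\log\rho)}$ depends on $\rho$ only. So, for fixed $\rho$,
\begin{equation}\label{ld}
-\log\widetilde C(\alpha,\rho)\sim-\log C_*(\alpha)\sim\alpha^2/2,\qquad\alpha\to\infty .
\end{equation}
If $q(\rho)<1$ for some $\rho$, then \eqref{ld} gives
$\widetilde C(\alpha,\rho)<C_*(q(\rho)\alpha)$ for all large $\alpha$. The bound in (i) thus
fails for every sufficiently large system with that intensity. If $q(\rho_1)<q(\rho_2)$ for
some $\rho_1<\rho_2$, then \eqref{ld} gives
$\widetilde C(\beta/q(\rho_1),\rho_1)<\widetilde C(\beta/q(\rho_2),\rho_2)$ for all large
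$\beta$, and the monotonicity in (ii) fails.

For $b_\theta$ we have $q(\rho)=1/G_\delta(\eta)$, where $\delta=(1-\theta)/2$ and $\eta<0$ is
given by $v(\eta)=\log\rho$. If $\theta\le\frac13$ then $\delta\geq\frac13$, and by (b)
\[
K_\delta(\eta)=K_{1/3}(\eta)+(\delta-\tfrac13)\,\eta\,v'(\eta)<0,\qquad\eta<0 .
\]
So $G_\delta$ increases to $1$ on $(-\infty,0]$, and $q$ is decreasing and larger than $1$. If
$\theta>\frac13$ then $G_\delta'(0)=\delta-\frac13<0$, so near $\rho=1$ the function $q$ is
strictly increasing and smaller than $1$.
\end{proof}

D'Auria's theorem is the case $\theta=0$. The last member of the family that keeps the
monotonicity for all $\beta$ is the rule $s=a+\beta\,a^{1/3}s^{1/6}$. Since $q>1$ when
$\theta=0$, the bound \eqref{DA} is too small by a factor exponential in $s$ at any fixed
$\rho$, whereas $C_*(\alpha)$ has the correct exponential rate \eqref{ld}. For instance
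$C(20,10)\approx0.0037$, the bound \eqref{DA} is about $0.00085$, and the bound of
Theorem~\ref{T1} is about $0.0030$.

We now return to the square-root rule and its refinement $a+\beta\sqrt a+\beta_\bullet$, which
\cite{JLZref} proposed on the basis of \eqref{Sasym}. Convexity properties of $C$ in a single
variable have been much studied, see for example \cite{Harel}. Here we need a joint convexity.
Note that, for integer $s$ and unit service rate, $m/C$ is the reciprocal of the mean waiting
time.

\begin{theorem}\label{T3}
The quantity $(s-a)/C(s,a)$ is a strictly convex function of
$(\sqrt a,\,s-a)\in(0,\infty)^2$. For each $\beta>0$, the margin $S_\beta(a)-a$ is a strictly
concave function of $\sqrt a$, and $S_\beta(a)-a-\beta\sqrt a$ increases strictly from $0$ to
$\beta_\bullet$ as $a$ runs over $(0,\infty)$. In particular
$C(a+\beta\sqrt a+\beta_\bullet,a)<C_*(\beta)$ for all $a>0$, and no smaller constant can
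replace $\beta_\bullet$.
\end{theorem}

\begin{proof}
We first show that $h(r)=1/v(1/r)$ is strictly concave on $(0,\infty)$. With $u=v(1/r)>0$,
which decreases in $r$, \eqref{v} gives
\[
h'(r)=\frac{(2\psi(u))^{3/2}}{u^2\,\psi'(u)} .
\]
The logarithmic derivative of the right side with respect to $u$ is
\[
\frac{3\psi'(u)}{2\psi(u)}-\frac2u-\frac{e^u}{\psi'(u)}
=\frac{e^u\,(u\sinh u-4\cosh u+u^2+4)}{u\,\psi(u)\,\psi'(u)} ,
\]
and this is positive because
\[
u\sinh u-4\cosh u+u^2+4=\sum_{k=3}^\infty\frac{(2k-4)\,u^{2k}}{(2k)!} .
\]
Hence $h'$ is strictly decreasing.

By \eqref{mom},
\[
H(r,m):=\frac{m}{C(r^2+m,r^2)}=\E\bigl[g\bigl(m,h(r/Z)\bigr)\bigr],
\qquad g(m,y)=m\,e^{m/y}.
\]
The function $g(m,y)=y\cdot(m/y)e^{m/y}$ is the perspective of the convex function $te^t$,
$t>0$, so it is jointly convex on $(0,\infty)^2$. It is also strictly decreasing in $y$ and
strictly convex in $m$. Therefore $g(m,h(r/Z))$ is strictly convex in $(r,m)$. The strictness
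comes from that of $h$ on segments where $r$ varies, and from the strict convexity in $m$ on
the others. Taking expectations, $H$ is strictly convex.

Let $D_\beta(r)=S_\beta(r^2)-r^2$. The strictly convex function $H(r,m)-m/C_*(\beta)$ vanishes
on the graph of $D_\beta$ and is negative exactly below it. So every open chord of the graph
lies strictly below the graph, that is, $D_\beta$ is strictly concave. By \eqref{Sasym}, the
strictly concave function $D_\beta(r)-\beta r$ has the finite limit $\beta_\bullet$ at
infinity, so it is strictly increasing. Finally, \eqref{mom} and monotone convergence give
\begin{equation}\label{zero}
\lim_{r\to0}C(r^2+m,r^2)=0\qquad\text{for each fixed }m>0,
\end{equation}
and therefore $D_\beta(r)\to0$ as $r\to0$.
\end{proof}

We close with the rule $a=s-\beta\sqrt s$, which is the case $\theta=1$ of Theorem~\ref{T2}.
Its behaviour can be described for each single $\beta$. Let $\beta_0\approx0.639$ be the
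positive root of
\[
\beta^2=C_*(\beta),
\]
which is unique because $C_*$ decreases from $1$ to $0$.

\begin{theorem}\label{T4}
If $\beta\geq\beta_0$, then $C(s,s-\beta\sqrt s)$ is strictly increasing in $s>\beta^2$. If
$0<\beta<\beta_0$, it increases strictly to a single maximum and then decreases strictly to
$C_*(\beta)$.

More generally, let $\beta,\gamma>0$ and let $m(r)$ be a convex function on $(0,\infty)$ with
$m(r)=\beta r+\gamma+o(1)$ as $r\to\infty$. As a function of $a>0$, $C(a+m(\sqrt a),a)$ has the
first behaviour if $\gamma\geq\beta_\bullet$ and the second if $\gamma<\beta_\bullet$.
\end{theorem}

\begin{proof}
We begin with the general statement. The convex function $m(r)-\beta r$ has the finite limit
$\gamma$, so it is nonincreasing and $m(r)\geq\beta r+\gamma>\gamma$. The function
$c(r)=C(r^2+m(r),r^2)$ is continuous. It tends to $0$ as $r\to0$, by \eqref{zero}, and to
$C_*(\beta)$ as $r\to\infty$, by \eqref{corr}. We claim that
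\begin{equation}\label{qc}
c(r)>\min\{c(r_1),c(r_2)\}\qquad\text{whenever }0<r_1<r<r_2 .
\end{equation}
Write the minimum as $C_*(\beta')$ with $\beta'>0$. Then $m(r_i)\le D_{\beta'}(r_i)$ for
$i=1,2$. Since $m$ is convex and $D_{\beta'}$ is strictly concave, $m(r)<D_{\beta'}(r)$, which
is \eqref{qc}.

If $\gamma\geq\beta_\bullet$, Theorem~\ref{T3} gives $m(r)>D_\beta(r)$ for all $r$, so $c$ stays
strictly below its limit $C_*(\beta)$. Given $r_1<r$ we can then choose $r_2>r$ with
$c(r_2)>c(r_1)$, and \eqref{qc} yields $c(r)>c(r_1)$.

If $\gamma<\beta_\bullet$, then \eqref{corr} shows that $c(r)>C_*(\beta)$ for large $r$. Hence
$c$ attains its maximum at some $r^*\in(0,\infty)$. Applying \eqref{qc} with $r_2=r^*$ and then
with $r_1=r^*$, we see that $c$ is strictly increasing before $r^*$ and strictly decreasing
after it.

Under the rule $a=s-\beta\sqrt s$, the load increases from $0$ to $\infty$ as $s$ runs over
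$(\beta^2,\infty)$. The margin satisfies $m^2=\beta^2(r^2+m)$, that is
\[
m(r)=\frac{\beta^2}{2}+\beta\sqrt{r^2+\frac{\beta^2}{4}} .
\]
This function is convex and has $\gamma=\beta^2/2$. By \eqref{bullet}, the condition
$\beta^2/2\geq\beta_\bullet$ is equivalent to $\beta^2\geq C_*(\beta)$, and so to
$\beta\geq\beta_0$.
\end{proof}

The two values plotted in \cite{DA}, $\beta=1/10$ and $\beta=3$, lie on opposite sides of
$\beta_0$. In terms of dimensioning, the rule $a=s-\beta\sqrt s$ meets its target $C_*(\beta)$
at every size $s>\beta^2$ exactly when that target is at most $\beta_0^2\approx0.408$.

\end{document}
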